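# Capacity Bounds for Learned Distances on Latent Tree Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperbolic neural networks embed every finite weighted tree in two dimensions with distortion arbitrarily close to 1. Multi-layer perceptrons (MLPs) with the Euclidean distance can incur distortion polynomial in the number $L$ of leaves. We let the MLP learn its distance through a second ReLU network and determine how large this network must be. For distortion arbitrarily close to 1, the optimal number of parameters is $\Theta(L)$ in embedding dimension 1, $\Theta(\log L)$ in dimension 2, and $\Theta(\log\log L)$ in every dimension $d\ge3$. In the last case, the optimal width with $\ell$ hidden layers is $\Theta((\log L)^{1/\ell})$. Distortion exactly 1 requires $\Theta(L)$ parameters in every fixed dimension, and $\Theta(\log L)$ when the dimension is unrestricted. We also extend the Euclidean obstruction to learned distances: ReLU distances of bounded size have worst-case distortion polynomial in $L$, whatever the encoder.

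**Keywords:** Hyperbolic Neural Networks, Metric Learning, Tree Metrics, Distance Labeling, Depth Separation.

**MSC (2020):** 68T07, 30L05, 68R12, 05C05.

## 1 Introduction

Hierarchical data are often represented by sending each item to a vector and comparing items through the distance between their vectors. The choice of distance matters. In Euclidean $\mathbb R^d$, some trees with $L$ leaves require distortion $\Omega(L^{1/d})$ [10]. In the hyperbolic plane, every finite tree embeds with distortion arbitrarily close to 1 [18]. Kratsios, Hong and Sáez de Ocáriz Borde [11] turned this contrast into a separation between MLPs and hyperbolic neural networks (HNNs) [8]. They also showed that the size of the HNN need not depend on the distortion.

The HNN built in their proof is a ReLU MLP followed by an exponential map. The two models thus have the same encoders, and differ only in the function which turns two output vectors into a distance. In applications, this function is often learned by a second MLP [14, 16], which we call a *distance head*. This raises the following question.

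> *How large must a ReLU network be to take the place of the hyperbolic distance?*

We answer it up to constant factors. No bounded size is enough, so the advantage of HNNs survives when their competitor learns its distance. In two dimensions, the hyperbolic distance is worth $\Theta(\log L)$ ReLU parameters. A third coordinate lowers the cost to $\Theta(\log\log L)$, and further coordinates do not change this order. These sizes are independent of the distortion, the edge weights and the number of nodes. Yet the limit is not attained: an exact representation in three dimensions requires $\Theta(L)$ parameters.

The smallest ReLU head that we know how to obtain from earlier work has $O(\log L)$ parameters and uses $O(\log L)$ dimensions. It evaluates the maximum norm after the isometric embedding of Linial, London and Rabinovich [12]; see [4] for a recent sharpening of the constant. Our results show that this order is optimal for exact distances, and improve it exponentially for every distortion above 1. Neural snowflakes [17] are learned distances which represent all finite weighted graphs, but their activations are not piecewise linear and their dimension depends on the graph. Rawal and Vishwanath [15] separate Euclidean from hyperbolic representations under radius and Lipschitz constraints. Our lower bounds impose neither.

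The problem is also related to distance labeling [2, 7, 9], which minimizes the number of bits per node and allows any decoder. We allow real coordinates and minimize the decoder. From that literature we borrow heavy paths [19], the ancestor codes of [1], and a pairing argument of Gavoille, Peleg, Pérennes and Raz [9]. Our rescaling networks are related to bit extraction [3, 20].

**Outline.** Section 2 introduces distance heads, and Section 3 formulates the representation problem. Section 4 states the lower bounds and then the matching upper bounds. Section 5 contains the proofs, and Section 6 concludes.

## 2 The Learned Distance Model

Throughout, $\sigma(t)=\max\{0,t\}$ and $[b]=\{1,\dots,b\}$. The longest common prefix of two strings is written $s\wedge t$.

### 2.1 The Hyperbolic Distance as a Head

Let $\mathbb H^2_\kappa$ be the hyperbolic plane of curvature $\kappa<0$, with distance $d_\kappa$ and exponential map $\exp:\mathbb R^2\to\mathbb H^2_\kappa$ at a base point. The networks constructed in [11] have the form $\exp\circ f$ for a ReLU MLP $f$. They predict the distance between $u$ and $v$ by applying
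$$(x,y)\mapsto d_\kappa(\exp x,\exp y)$$
to $(f(u),f(v))$. This function has one parameter, $\kappa$. We replace it by a ReLU network.

### 2.2 ReLU Distance Heads

**Definition 2.1 (Distance Head).** A *head* on $\mathbb R^d$ is a map $D:\mathbb R^d\times\mathbb R^d\to\mathbb R$ of the form
$$D=\mathsf A_{\ell+1}\circ\sigma\circ\mathsf A_\ell\circ\cdots\circ\sigma\circ\mathsf A_1,$$
where $\ell\ge1$, the $\mathsf A_i$ are affine, and $\sigma$ acts componentwise. Let $w_1,\dots,w_\ell$ be the sizes of the hidden layers. The *width* of $D$ is $\max_iw_i$, and its *path count* is
$$\Pi(D)=\prod_{i=1}^\ell(w_i+1).$$
As in [11], $\operatorname{Par}(D)$ is the number of non-zero weights and biases.

A head need not be symmetric or satisfy the triangle inequality. If $\operatorname{Par}(D)\le W$, we always delete neurons whose incoming weights and bias all vanish. At most $W$ neurons remain, so $\Pi(D)\le2^W$ and there are at most $2^W$ activation patterns. For given $d$ and $W$, there are then finitely many *architectures*, meaning choices of the layer sizes and of the positions of the non-zero parameters. Also, $D$ reads at most $W$ coordinates of $\mathbb R^d$.

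We use the standard expansion of a ReLU network over its paths; see e.g. [13].

**Lemma 2.2 (Path Expansion).** *Suppose $\Pi(D)\le P$. There are an affine map $A:\mathbb R^d\to\mathbb R^P$, a linear map $B:\mathbb R^d\to\mathbb R^P$, and a map $p:\mathbb R^{2d}\to\{0,1\}^P$ taking at most $P^{2d}$ values, such that*
$$D(x,y)=\langle p(x,y),\,A(x)+B(y)\rangle .$$

*Proof.* Add to each hidden layer a neuron with constant value 1, which supplies the next layer's biases. At a given input, $\sigma$ acts on each layer as a diagonal $0/1$ matrix. Expanding the matrix product gives one term for each choice of one neuron per layer. This term is a fixed affine function of $(x,y)$, multiplied by the indicator that all the chosen neurons are active. Pad with zeros to obtain $P$ terms.

Once the patterns of the earlier layers are fixed, layer $i$ tests the positivity of $w_i$ affine functions on $\mathbb R^{2d}$. There are at most $\sum_{j\le2d}\binom{w_i}{j}\le(w_i+1)^{2d}$ outcomes. Multiplying over the layers gives the bound. ∎

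## 3 Representation Learning with Latent Tree Structures

### 3.1 Latent Trees

Following [11], a *latent tree* $\mathcal T$ is a tree with positive edge weights on a finite pointcloud $V\subset\mathbb R^n$. We assume $\#V\ge2$ and write $d_{\mathcal T}$ for its path metric. A *leaf* is a node of degree 1. The tree is *combinatorial* if all its weights equal 1.

Subdivision turns a tree with integer weights into a combinatorial tree, preserving the leaves and the distances between the original nodes. We use this without comment in the lower bounds.

### 3.2 Representations and Their Capacity

A *representation* of $\mathcal T$ in $\mathbb R^d$ consists of an encoder $f:V\to\mathbb R^d$ and a head $D$. Its *distortion* is the infimum of $\beta/\alpha$ over all $0<\alpha\le\beta$ satisfying
$$\alpha\,d_{\mathcal T}(u,v)\le D(f(u),f(v))\le\beta\,d_{\mathcal T}(u,v)\qquad\text{for all }u,v\in V.$$
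By rescaling the output layer, we may take $\alpha=1$.

The encoder is unrestricted. By projecting onto a line and interpolating, every map $V\to\mathbb R^d$ is implemented by a ReLU MLP whose size depends only on $\#V$, $n$ and $d$.

**Definition 3.1 (Capacity).** $\operatorname{Cap}_d(L)$ is the least $W$ such that, for every $\lambda>1$, every latent tree with at most $L$ leaves has a representation in $\mathbb R^d$ with distortion at most $\lambda$ and $\operatorname{Par}(D)\le W$. Requiring distortion exactly 1 defines $\operatorname{Cap}^=_d(L)$. We write $d=*$ when the dimension is unrestricted.

## 4 Graph Representation Learning Results

Throughout, $L\ge2$.

### 4.1 Lower Bounds for Learned Distances

The first result extends the polynomial lower bound from the Euclidean distance to all ReLU heads of bounded size. The head may be chosen after seeing the tree, and its weights are unbounded.

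**Theorem 4.1 (Small Heads Have Polynomial Distortion).** *For all $d,P\in\mathbb N_+$, there is a combinatorial tree with at most $L$ leaves on which every representation in $\mathbb R^d$ with $\Pi(D)\le P$ has distortion at least*
$$\frac{L^{1/(80dP)}}{8P}.$$

Taking $d=W$ and $P=2^W$ covers all heads with $W$ parameters, in any dimension. Thus, for fixed $0<c<1$, heads with at most $(1-c)\log_2\log L$ parameters have worst-case distortion at least $\exp((\log L)^{c-o(1)})$.

Near distortion 1 we obtain sharp bounds, which are sensitive to the dimension.

**Theorem 4.2 (Lower Bounds on the Capacity).**

1. *There are a combinatorial tree with at most $L$ leaves and a number $\lambda_0>1$ such that every representation with distortion below $\lambda_0$, in any dimension, has $\Pi(D)\ge\frac14\lfloor\log_2L\rfloor$.*
2. *$\operatorname{Cap}^=_d(L)\ge L/4^{d+1}$ for every $d\in\mathbb N_+$.*
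3. *$\operatorname{Cap}_1(L)\ge L-3$.*
4. *$\operatorname{Cap}_2(L)\ge(\log_2L-7)/19$.*

*Parts 2–4 hold even if only combinatorial trees are to be represented.*

### 4.2 Upper Bounds on the Complexity of Learned Distances

Our main positive result uses one more coordinate than the hyperbolic plane.

**Theorem 4.3 (Three Coordinates and a Doubly Logarithmic Head Suffice).** *There is an absolute constant $C$ with the following property. For every $\ell\ge1$ and $\lambda>1$, every latent tree with at most $L$ leaves has a representation in $\mathbb R^3$ with distortion at most $\lambda$, whose head has $\ell$ hidden layers and width at most*
$$C(\log_2L)^{1/\ell}.$$
*In particular, $\operatorname{Cap}_3(L)=O(\log\log L)$.*

The other regimes have simpler constructions. The last bound below also follows from [12].

**Proposition 4.4.** *$\operatorname{Cap}_2(L)=O(\log L)$, $\operatorname{Cap}^=_1(L)=O(L)$ and $\operatorname{Cap}^=_*(L)=O(\log L)$.*

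**Corollary 4.5 (The Cost of Replacing the Hyperbolic Distance).** *The capacities have the orders in Table 1. Moreover, for $d\ge3$ or $d=*$, the least width at which heads with $\ell$ hidden layers represent all trees with at most $L$ leaves, with distortion arbitrarily close to 1, is $\Theta((\log L)^{1/\ell})$. The constants in the width bound are absolute.*

*Table 1: Optimal number of parameters of a ReLU distance head.*

| Distortion | $d=1$ | $d=2$ | fixed $d\ge3$ | unrestricted $d$ |
|---|---|---|---|---|
| arbitrarily close to 1 | $\Theta(L)$ | $\Theta(\log L)$ | $\Theta(\log\log L)$ | $\Theta(\log\log L)$ |
| exactly 1 | $\Theta(L)$ | $\Theta(L)$ | $\Theta(L)$ | $\Theta(\log L)$ |

## 5 Theoretical Analysis

We prove the lower bounds in Sections 5.1 and 5.2 and the upper bounds in Section 5.3. Three auxiliary network constructions are deferred to Section 5.4.

### 5.1 Proof of Theorem 4.1

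**Overview.** *We descend a tree with many widely separated scales while keeping a large set of leaves. Whenever this set is spread over several subtrees, some affine piece of the head must measure the current scale. This can happen fewer than $4P$ times, which is too few for the set to shrink to one leaf.*

*Step 1 – The tree.* Put $\lambda=\lfloor L^{1/(80dP)}/(4P)\rfloor$. If $\lambda=0$, the claimed bound is below 1. Otherwise it suffices to exclude distortion at most $\lambda$. Set
$$K=2P,\qquad k=8P,\qquad\rho=5K\lambda,\qquad b=(4P\lambda)^{10d},$$
$$Q=2P^{2d}(9K^2\lambda\rho)^d=2(360P^5\lambda^2)^d<\sqrt b .$$
Take the complete $b$-ary tree with leaf set $[b]^k$, and note that $b^k\le L$. Place the leaves at height 0 and, for $j\in[k]$, the nodes of generation $j-1$ at height $\rho^{k-j}$. Edge weights are height differences. Two leaves which first differ in coordinate $j$ are at distance $\Delta_j=2\rho^{k-j}$.

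Suppose $(f,D)$ has distortion at most $\lambda$. With $A,B$ from Lemma 2.2, write
$$A_p(u)=\langle p,A(f(u))\rangle,\qquad B_p(u)=\langle p,B(f(u))\rangle.$$
Both are linear in $p$. We need the following case of Siegel's lemma.

$(\ast)$ *Any $K$ vectors in $\{0,1\}^P$ satisfy a non-trivial integer relation with coefficients in $[-K,K]$.*

Indeed, their $(K+1)^{2P}$ combinations with coefficients in $\{0,\dots,K\}$ take at most $(K^2+1)^P$ values, so two coincide.

*Step 2 – The descent.* We construct sets $[b]^k=S_0\supseteq\dots\supseteq S_k$ and a growing list $F$ of vectors in $\{0,1\}^P$, initially empty. After stage $j\ge1$, the leaves in $S_j$ share their first $j$ coordinates, and every $B_q$ with $q\in F$ has oscillation at most $\lambda\Delta_j$ on $S_j$.

At stage $j$, first choose $S\subseteq S_{j-1}$ with
$$\#S\ge\#S_{j-1}/(9K^2\lambda\rho)^d$$
on which every $B_q$, $q\in F$, has oscillation at most $\Delta_j/(2K^2)$. If $F$ is empty, take $S=S_{j-1}$. Otherwise, equip $\mathbb R^d$ with the seminorm $\max_{q\in F}|\langle q,B(\cdot)\rangle|$. Then $f(S_{j-1})$ lies in a ball of radius $\lambda\rho\Delta_j$. By the usual volume bound, this ball is covered by at most $(1+8K^2\lambda\rho)^d$ balls of radius $\Delta_j/(4K^2)$. Take the most populated one.

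Partition $S$ according to coordinate $j$. If one class contains at least half of $S$, let it be $S_j$ and call the stage *idle*.

Otherwise, at least half of the pairs in $S\times S$ are at distance $\Delta_j$. Some vector $p$ equals $p(f(u),f(v))$ for at least $(\#S)^2/(2P^{2d})$ of these pairs. Call those pairs *good*. They satisfy
$$\Delta_j\le A_p(u)+B_p(v)\le\lambda\Delta_j .$$
There are two cases.

* **(a)** The vector $p$ is not a combination of the members of $F$ with real coefficients in $[-K,K]$. Fix $u$ such that $(u,v)$ is good for at least $\#S/(2P^{2d})$ leaves $v$, and keep these $v$. The oscillation of $B_p$ on them is at most $\lambda\Delta_j$. Append $p$ to $F$.
* **(b)** The vector $p$ is such a combination. Fix $v$ such that $(u,v)$ is good for at least $\#S/(2P^{2d})$ leaves $u$, and keep these $u$.

In both cases, let $S_j$ be a largest class of kept leaves sharing coordinate $j$. Thus $\#S_j\ge\#S_{j-1}/Q$ at idle stages, and $\#S_j\ge\#S_{j-1}/(Qb)$ at the others.

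*Step 3 – Counting the stages.* Case (a) occurs fewer than $K$ times. Otherwise, apply $(\ast)$ to the first $K$ members of $F$. The last one with a non-zero coefficient is a combination of earlier ones with coefficients in $[-K,K]$, so it would not have been appended.

Consequently, in case (b), $B_p$ has oscillation at most $K\cdot K\cdot\Delta_j/(2K^2)=\Delta_j/2$ on $S$. The unique leaf $u_*\in S_k$ therefore satisfies
$$\tfrac12\Delta_j\le A_p(u_*)+B_p(u_*)\le2\lambda\Delta_j .$$
Suppose case (b) occurs $K$ times. Apply $(\ast)$ to the corresponding vectors, and evaluate the linear functional $p\mapsto A_p(u_*)+B_p(u_*)$ on the relation. If $j$ is the first stage with a non-zero coefficient, then
$$\tfrac12\Delta_j\le2K\lambda\sum_{i>j}\Delta_i<\frac{2K\lambda\Delta_j}{\rho-1}\le\tfrac12\Delta_j,$$
which is impossible.

Hence fewer than $4P$ stages are not idle, and $1=\#S_k\ge b^{8P}Q^{-8P}b^{-4P}>1$. This contradiction proves the theorem. ∎

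### 5.2 Proof of Theorem 4.2

Parts 1 and 2 use a linear version of the pairing argument of [9]; see also [2, Section 5.2].

**Lemma 5.1 (Linear Labels).** *Let $e_a$, $a\in\{0,1\}^{<k}$, be linearly independent vectors. Let $X_u$, $u\in\{0,1\}^k$, be subspaces of dimension at most $r$, with $e_{u\wedge v}\in X_u+X_v$ whenever $u\ne v$. Then $r\ge k/2$.*

*Proof.* Let $E_j=\operatorname{span}\{e_a:|a|<j\}$. For a string $t$ of length $k-j$, let $Y_t=\sum_{|a|=j}X_{at}$. Put
$$r_j=\max_{|t|=k-j}\dim\big((Y_t+E_j)/E_j\big).$$
If $|t|=k-j-1$, then $Y_t=Y_{0t}+Y_{1t}$ has dimension at most $2r_j$ modulo $E_j$. For each $a$ of length $j$, it contains $e_a\in X_{a0t}+X_{a1t}$. These $2^j$ vectors are independent modulo $E_j$, so $r_{j+1}\le2r_j-2^j$. Iterating gives $0\le2^{-k}r_k\le r-k/2$. ∎

Let $k=\lfloor\log_2L\rfloor$ and $I=\{0,1\}^{<k}$. Consider the complete binary tree with internal nodes $I$ and leaves $\{0,1\}^k$. Let $\mathcal C\subset\mathbb R^I$ be the open cone of positive height assignments $\tau$ which decrease strictly from parent to child. With the leaves at height 0, each $\tau\in\mathcal C$ defines a weighted tree. Its array of leaf distances is
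$$\delta(\tau)=(2\tau_{u\wedge v})_{u\ne v}.$$
Let $e_a$ be the coordinate functional $\tau\mapsto\tau_a$.

**Proof of Part 1.** Let $P$ be the largest integer below $k/4$. We may assume $P\ge1$. For each assignment $p=(p_{uv})_{u\neq v}$ of vectors in $\{0,1\}^P$, consider the linear space of arrays
$$\Lambda_p=\big\{(\langle p_{uv},a_u+b_v\rangle)_{u\ne v}:\ a_u,b_u\in\mathbb R^P\big\}.$$
By Lemma 2.2, every representation with $\Pi(D)\le P$ predicts an array in one of these finitely many spaces.

Suppose $\delta(\mathbb R^I)\subseteq\Lambda_p$. Then $a_u$ and $b_u$ can be chosen as linear functions of $\tau$. Their $2P$ coordinates span a space $X_u$ of functionals, and $e_{u\wedge v}\in X_u+X_v$. Lemma 5.1 gives $2P\ge k/2$, a contradiction.

Thus every $\delta^{-1}(\Lambda_p)$ is a proper subspace. Choose an integer point $\tau\in\mathcal C$ outside all of them. The array $\delta(\tau)$ has positive distance from the closed set $\bigcup_p\Lambda_p$, which yields $\lambda_0>1$. ∎

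For Parts 2 and 3 we use the following facts about semialgebraic sets [6, Chapter 4]. Polynomial images and closures are semialgebraic and do not have larger dimension. The dimension of a finite union is the largest dimension of its members. If all fibres of a semialgebraic set over $\mathbb R^W$ have dimension at most $r$, then the set has dimension at most $W+r$.

**Proof of Part 2.** We may assume $k\ge2d+1$, since otherwise the bound is below 1. Suppose every integer $\tau\in\mathcal C$ has an exact representation in $\mathbb R^d$ with at most $W$ parameters. By rescaling, so does every rational $\tau\in\mathcal C$.

Fix an architecture, with parameters $\omega\in\mathbb R^W$, and an activation pattern for each ordered pair of distinct leaves. Freezing the pattern of $(u,v)$ turns the head into an affine function $\psi^\omega_{uv}$, whose coefficients are polynomial in $\omega$. Let
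$$Z_\omega=\{\tau\in\mathbb R^I:\ \text{there are }x_u\in\mathbb R^d\text{ with }\psi^\omega_{uv}(x_u,x_v)=2\tau_{u\wedge v}\text{ for all }u\ne v\}.$$
Each $Z_\omega$ is empty or an affine subspace, and the family is semialgebraic. Over the finitely many architectures and patterns, the sets $\bigcup_\omega Z_\omega$ cover a dense subset of $\mathcal C$. One of them therefore has full dimension, so some $Z_\omega$ has codimension at most $W$.

On this $Z_\omega$, choose the $x_u$ as affine functions of $\tau$. Let $Z$ be its direction space. The linear parts of the coordinates of $x_u$ span a subspace $X_u\subseteq Z^*$ of dimension at most $d$, and $e_{u\wedge v}|_Z\in X_u+X_v$.

Apply Lemma 5.1 to each of the $2^{k-2d-1}$ bottom subtrees of depth $2d+1$. In each one, the functionals $e_a|_Z$ must be linearly dependent. These relations have disjoint supports, so
$$W\ge\operatorname{codim}Z\ge2^{k-2d-1}\ge L/4^{d+1}.\qquad∎$$

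**Proof of Part 3.** Take a tree with $L$ leaves whose other nodes have degree 3. Its $2L-3$ edge weights are determined by its leaf distances, so the possible arrays of leaf distances form a cone of dimension $2L-3$.

The arrays $(D(x_u,x_v))_{u\ne v}$ with $x_u\in\mathbb R$ and $\operatorname{Par}(D)\le W$ form a semialgebraic cone of dimension at most $L+W$. If its closure contains all the arrays with integer edge weights, then it contains the whole cone above. Hence $L+W\ge2L-3$. ∎

**Proof of Part 4.**

**Overview.** *We use a comb of combs. Distances to the two ends of the main spine use up both coordinates. The position along a secondary spine must then be read from a vanishing displacement, which requires a diverging slope. We find a chain of nodes along which these slopes have increasing orders of magnitude. A small head has too few affine pieces to supply them.*

*Step 1 – The tree.* Let $W\ge1$, $m=2^W$, $G=m^3+2$ and $b=3Gm^5$. Start with a path on the nodes $0,\dots,b+1$, with ends $o=0$ and $o'=b+1$. At each $i\in[b]$ attach a path of length $Gb$. At the $j$-th node of that path, for each $j\in[Gb]$, attach a *leg* of length $(G+1)b$. The resulting combinatorial tree has
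$$Gb^2+2\le72m^{19}+2\le2^{19W+7}$$
leaves. It suffices to show that $W$ parameters cannot represent it in $\mathbb R^2$ with distortion arbitrarily close to 1.

For $r\in Gb+[b]$, let $(i,j,r)$ be the node of leg $(i,j)$ at distance $r$ from $i$. For $u=(i,j,r)$ and $v=(i,j',r')$ with $j<j'$,
$$d_{\mathcal T}(u,o)=r+i,\qquad d_{\mathcal T}(u,o')=r+b+1-i,\qquad d_{\mathcal T}(u,v)=r+r'-2j.\tag{1}$$

Suppose there is a sequence of representations $(f,D)$ in $\mathbb R^2$ with $\operatorname{Par}(D)\le W$ and $D(f(u),f(v))\to d_{\mathcal T}(u,v)$ for all $u,v$. We suppress the sequence index. Number the affine pieces of each head by elements of $[m]$. After passing to a subsequence, the number $p(u,v)$ of the piece used at $(f(u),f(v))$ is constant along the sequence. Put $c(u)=(p(u,o),p(u,o'))$.

*Step 2 – A chain which can be perturbed.* Choose $i\in[b]$ and, for each $g\in[G]$, numbers $j_g\in(g-1)b+[b]$ and $r_g\in Gb+[b]$. Put $u_g=(i,j_g,r_g)$. We require the following, omitting terms with undefined indices.

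* For each $g$, some other value of $r_g$ in its range preserves $c(u_g)$, $p(u_{g-1},u_g)$ and $p(u_g,u_{g+1})$.
* For each $g$, some other value of $j_g$ in its range preserves the same data.
* For each $g<G$, some other value of $i$ preserves $c(u_g)$, $c(u_{g+1})$ and $p(u_g,u_{g+1})$.

Make all choices uniformly and independently. With the other variables fixed, each requirement colours the $b$ values of one variable with at most $m^5$ colours. It fails only if the chosen value is alone in its colour class, which has probability at most $m^5/b=1/(3G)$. There are $3G-1$ requirements, so some choice meets them all.

*Step 3 – Difference quotients.* Let $R_g$ and $J_g$ be the difference quotients of $f(u_g)$ under these changes of $r_g$ and $j_g$. For $g<G$, let $I_g$ and $I'_{g+1}$ be the difference quotients of $f(u_g)$ and $f(u_{g+1})$ under the change of $i$ associated with $g$.

Let $\mu,\mu'$ be the linear parts, in the first argument, of the two pieces in $c(u_g)$. Define $\Phi_g=\frac12(\mu-\mu',\mu+\mu'):\mathbb R^2\to\mathbb R^2$. By (1),
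$$\Phi_gI_g,\ \Phi_gI'_g\to(1,0),\qquad\Phi_gR_g\to(0,1),\qquad\Phi_gJ_g\to(0,0).\tag{2}$$
Let $\alpha_g$ and $\beta_{g+1}$ be the linear parts of the piece $p(u_g,u_{g+1})$ in its first and second arguments. Again by (1),
$$\alpha_gR_g\to1,\quad\beta_gR_g\to1,\quad\alpha_gJ_g\to-2,\quad\beta_gJ_g\to0,\quad\alpha_gI_g+\beta_{g+1}I'_{g+1}\to0.\tag{3}$$

*Step 4 – Too many slopes.* For $g<G$, (2) shows that $\Phi_g$ is eventually invertible. This is where $d=2$ is used. Let $E_g=\Phi_g^{-1}(1,0)$. Expanding in the basis $E_g,R_g$ and using (2) gives
$$J_g=\theta_gE_g+o(1)R_g\quad\text{with }\theta_g\to0,$$
while $I_g$ and $I'_g$ both have the form $(1+o(1))E_g+o(1)R_g$.

Put $a_g=\alpha_gE_g$ and, for $g>1$, $a'_g=\beta_gE_g$. By (3), $\theta_ga_g\to-2$ and $\theta_ga'_g\to0$. Hence $|a_g|\to\infty$ and $a'_g/a_g\to0$. For $g\le G-2$, the last limit in (3) gives
$$(1+o(1))a_g+(1+o(1))a'_{g+1}\to0.$$
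Thus $a'_{g+1}/a_g\to-1$, and so $a_g/a_{g+1}\to0$.

The $m^3+1$ numbers $a_1,\dots,a_{G-1}$ are therefore eventually distinct. But for a given head, $a_g$ is determined by $c(u_g)$ and $p(u_g,u_{g+1})$, so it takes at most $m^3$ values. This is a contradiction. ∎

### 5.3 Proofs of the Upper Bounds

We need three constructions, proved in Section 5.4. The first removes an unknown scale, the second reads a number attached to a common prefix, and the third switches a neuron on or off without adding a layer.

**Lemma 5.2 (Rescaling).** *Let $q\ge2$ and $\ell\ge1$ be integers, $0<\alpha<\beta$, and $0<\eta<\alpha/\beta$. There is a ReLU MLP $M:\mathbb R\to\mathbb R$, with $\ell$ hidden layers of width $2q$, which vanishes on $(-\infty,0]$ and satisfies*
$$M(\eta^jt)=t\qquad\text{for all }t\in[\alpha,\beta]\text{ and all integers }0\le j<q^\ell.$$
*Its output is $0$ if all its first-layer activations are set to $0$.*

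**Lemma 5.3 (Reading a Common Prefix).** *Let $q\ge2$, $q^\ell\ge k$, $g:\{0,1\}^{<k}\to(0,\infty)$ and $\varepsilon>0$. There are an injective map $z:\{0,1\}^k\to\mathbb R$ and a network $M'$ as in Lemma 5.2 such that $Z(y)=M'(y)+M'(-y)$ satisfies $Z(0)=0$ and*
$$|Z(z(s)-z(t))-g(s\wedge t)|\le\varepsilon\qquad\text{for all }s\ne t.$$

**Lemma 5.4 (Gating).** *Let $a,c$ be affine functions. On any given finite set, both $\sigma(a)\mathbf 1[c=0]$ and $\sigma(a)\mathbf 1[c\ne0]$ are linear combinations of at most nine ReLUs of affine functions.*

**Proof of Theorem 4.3.**

**Overview.** *The route from the root to a node leaves at most $\log_2L$ heavy paths. We store the depths at which it does so in one coordinate, at rapidly decreasing scales. To read one of these depths, the head must cancel all the earlier ones. Those are shared by the two nodes being compared, so their total can be attached to a common prefix and supplied by a second coordinate. The remaining coordinate is the depth of the node.*

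*Step 1 – Heavy paths and their codes.* Root the tree, and let $h(u)$ be the distance from the root to $u$. Writing $\operatorname{lca}$ for the lowest common ancestor,
$$d_{\mathcal T}(u,v)=h(u)+h(v)-2h(\operatorname{lca}(u,v)).\tag{4}$$
Let $N(u)\le L$ be the number of childless nodes in the subtree of $u$. Join each node that has children to one child maximizing $N$. This partitions $V$ into *heavy paths*, each ending in a childless node.

The route from the root to $u$ meets heavy paths $Q_0(u),\dots,Q_{i(u)}(u)$. Since $N$ at least halves at each change of path, $i(u)\le\log_2L$. Let $e_j(u)$ be the last node of the route on $Q_j(u)$. If $R=Q_i(u)=Q_i(v)$ is the last path shared by two routes, then
$$h(\operatorname{lca}(u,v))=\min\{h(e_i(u)),h(e_i(v))\}.\tag{5}$$

We encode the routes as in [1]. Write $N(Q)$ for the value of $N$ at the top of $Q$. Then $N(Q)=1+\sum_{Q'}N(Q')$, where $Q'$ ranges over the heavy paths hanging from $Q$. By Kraft's inequality, there is a prefix-free code at $Q$ with a word of length $\lceil\log_2(N(Q)/N(Q'))\rceil$ for each $Q'$, and a "stop" word of length $\lceil\log_2N(Q)\rceil$.

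Concatenate the words along the route to $u$, ending with "stop". The logarithms telescope, so the length is at most $k=\lfloor2\log_2L\rfloor+1$. Pad with zeros to obtain $s(u)\in\{0,1\}^k$.

We have $s(u)=s(v)$ exactly when $u$ and $v$ lie on the same heavy path. Otherwise $s(u)\wedge s(v)$ consists of the words leading to $R$, followed by a proper prefix of a word at $R$. Parsing it from the left therefore determines $R$.

Fix $\varepsilon>0$ and put $q=\lceil k^{1/\ell}\rceil\ge2$.

*Step 2 – Storing all the exit depths in one coordinate.* For each node $u$, choose $t(u)\in(h(u),h(u)+\varepsilon)$. For each heavy path $Q$ hanging from a node $e$, choose $t(Q)\in(h(e),h(e)+\varepsilon)$. Choose all these numbers to be distinct, with smallest gap $\gamma$ and maximum $T$.

Put $t_j(u)=t(Q_{j+1}(u))$ for $j<i(u)$, and $t_{i(u)}(u)=t(u)$. Then $|t_j(u)-h(e_j(u))|<\varepsilon$. For small $\eta>0$, define
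$$x(u)=1+\sum_{j=0}^{i(u)}\eta^jt_j(u).$$

Let $u,v$ lie on different heavy paths, with last shared path $R=Q_i(u)$. Their digits $t_j$ agree for $j<i$ and differ at $j=i$, say $t_i(u)<t_i(v)$. The positive number
$$\pi(R)=\eta^{-i}\Big(1+\sum_{j<i}\eta^jt_j(u)\Big)$$
depends only on $R$. Choose $\eta<\gamma/(6T)$ so small that, for all such pairs,
$$\eta^{-i}\big(x(v)-x(u)\big)\in[\gamma/2,\,2T],\qquad\big|\eta^{-i}x(u)-\pi(R)-h(\operatorname{lca}(u,v))\big|\le2\varepsilon.\tag{6}$$
This is possible by (5), because the digits after the $i$-th contribute $O(\eta)$ to these expressions.

*Step 3 – Magnifying the correct scale.* Take $M$ from Lemma 5.2 for this $\eta$ and the interval $[\gamma/2,3T]$. It applies because $i<k\le q^\ell$. For $\xi>0$, put
$$\Psi(x,x')=\xi^{-1}\big(M(x'-x+\xi x)-M(x'-x)\big).$$
By (6), we can choose $\xi$ so small that the following holds for all the pairs in Step 2. Both arguments of $M$ in $\Psi(x(u),x(v))$ lie in $\eta^i[\gamma/2,3T]$, and both arguments in $\Psi(x(v),x(u))$ are negative. Consequently,
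$$\Psi(x(u),x(v))+\Psi(x(v),x(u))=\eta^{-i}x(u).\tag{7}$$

*Step 4 – Cancelling the shared digits.* By Step 1, there is a positive function $g$ on strings with $g(s(u)\wedge s(v))=\pi(R)$ for all these pairs. Take $z$ and $Z$ from Lemma 5.3, and abbreviate $z(s(u))$ to $z(u)$. The encoder is
$$f(u)=(h(u),x(u),z(u)).$$
By (4), (6) and (7), the symmetric expression
$$h(u)+h(v)-2\Psi(x(u),x(v))-2\Psi(x(v),x(u))+2Z(z(u)-z(v))\tag{8}$$
is within $6\varepsilon$ of $d_{\mathcal T}(u,v)$ whenever $u$ and $v$ lie on different heavy paths. It is computed by six parallel networks from Lemma 5.2, each applied to a linear function of $(f(u),f(v))$. One further neuron per layer carries $h(u)+h(v)\ge0$.

*Step 5 – Pairs on one heavy path, and the size of the head.* Put $c=z(u)-z(v)$. It vanishes exactly when $u$ and $v$ lie on the same heavy path, and then $d_{\mathcal T}(u,v)=|h(u)-h(v)|$.

Apply Lemma 5.4 on $f(V)\times f(V)$ to multiply every first-layer activation of (8) by $\mathbf 1[c\ne0]$. Using the same lemma, add
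$$\big(\sigma(h(u)-h(v))+\sigma(h(v)-h(u))\big)\mathbf 1[c=0]$$
to the carried quantity. The resulting head outputs (8) when $c\ne0$, and the exact distance when $c=0$. In particular, it outputs 0 when $u=v$. Since $V$ is finite, the distortion is at most $\lambda$ once $\varepsilon$ is small enough.

The head has $\ell$ hidden layers and width at most $9(12q+3)$, where $q\le6(\log_2L)^{1/\ell}$. Taking $\ell=\lceil\log_2k\rceil$ gives $q=2$ and $O(\log\log L)$ parameters. ∎

**Proof of Proposition 4.4.** Keep the notation of Step 1, and fix $H>\max h$. Recall that the maximum or minimum of $r$ numbers is computed by a ReLU MLP with $O(r)$ parameters and $O(\log r)$ layers.

Number the childless nodes $1,2,\dots$ in depth-first order. Let $g_c$ be the value of $h$ at the lowest common ancestor of nodes $c$ and $c+1$. For $a<a'$, the corresponding value for nodes $a,a'$ is $\min_{a\le c<a'}g_c$. Let $\nu(u)$ be the number of some childless node in the subtree of $u$. Put
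$$Y(u,v)=\max\{H-g_c:\ \min(\nu(u),\nu(v))\le c<\max(\nu(u),\nu(v))\},$$
with $\max\emptyset=0$. Considering separately whether or not one of $u,v$ is an ancestor of the other gives
$$h(\operatorname{lca}(u,v))=\min\{h(u),\,h(v),\,H-Y(u,v)\}.\tag{9}$$

*Dimension 2.* Recursively split the list of childless nodes at a position $c$ minimizing $g_c$. Recording left and right, and padding with zeros, gives distinct binary codes of length $L$. If $\nu(u)\ne\nu(v)$, the common prefix of their codes identifies the split separating them, and hence determines $Y(u,v)>0$.

Apply Lemma 5.3 with $q=2$ and $\ell=\lceil\log_2L\rceil$. Encode $u$ by $h(u)$ and the $z$-value of the code of $\nu(u)$. The head then computes $Y$ to within $\varepsilon$, and exactly when $\nu(u)=\nu(v)$. Equations (9) and (4) give a head with $O(\log L)$ parameters which vanishes on the diagonal and has error at most $2\varepsilon$.

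*Dimension 1.* Let $f(u)=2H\nu(u)+h(u)$. Then
$$\chi_c(u):=\mathbf 1[\nu(u)>c]=H^{-1}\big(\sigma(f(u)-(2c+1)H)-\sigma(f(u)-(2c+2)H)\big).$$
Moreover,
$$h(u)=f(u)-2H\Big(1+\sum_c\chi_c(u)\Big),\qquad Y(u,v)=\max_c\,(H-g_c)\,|\chi_c(u)-\chi_c(v)|.$$
Equations (9) and (4) give an exact head with $O(L)$ parameters.

*Unrestricted dimension.* Encode $u$ by $h(u)$, the $k$ bits $s_j(u)$, and $k$ numbers $y_j(u)$. Here $y_j(u)=h(e_i(u))$ if bit $j$ belongs to the word at $Q_i(u)$, and $y_j(u)=h(u)$ if it is padding. The sequence $y_j(u)$ is non-decreasing and bounded by $h(u)$. If $s(u)\ne s(v)$, their first differing bit lies in the words at $R$. By (5), $h(\operatorname{lca}(u,v))$ is therefore the minimum of $h(u)$, $h(v)$ and the $k$ numbers
$$\min\{y_j(u),y_j(v)\}+H\big(1-|s_j(u)-s_j(v)|\big).$$
This also holds when $s(u)=s(v)$. It gives an exact head with $O(k)=O(\log L)$ parameters. ∎

**Proof of Corollary 4.5.** Both capacities are non-increasing in $d$, and $\operatorname{Cap}_d\le\operatorname{Cap}_d^=$. All the upper bounds therefore follow from Theorem 4.3 and Proposition 4.4.

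A head with $W$ parameters, $\ell$ hidden layers and width $w$ satisfies $\Pi(D)\le2^W$ and $\Pi(D)\le(2w)^\ell$. Theorem 4.2(1) thus gives $\operatorname{Cap}_*(L)=\Omega(\log\log L)$ and $w\ge\frac1{16}(\log_2L)^{1/\ell}$.

If $W=\operatorname{Cap}^=_*(L)$, deleting unread coordinates shows that $\operatorname{Cap}^=_W(L)\le W$. Theorem 4.2(2) gives $W4^{W+1}\ge L$, so $W=\Omega(\log L)$. The remaining lower bounds are Theorem 4.2(2)–(4). ∎

### 5.4 Details on the Proofs of the Upper Bounds

**Proof of Lemma 5.2.** Fix $r\in\{0,\dots,\ell-1\}$. Since $\eta\beta<\alpha$, the intervals
$$U_{r,a}=[\eta^{(a+1)q^r-1}\alpha,\ \eta^{aq^r}\beta],\qquad a=0,\dots,q-1,$$
are disjoint. Let $M_r$ vanish on $(-\infty,0]$ and act on $U_{r,a}$ as multiplication by $\eta^{-aq^r}$. Interpolate affinely on the gaps, and let $M_r$ be the identity to the right of $U_{r,0}$. This continuous function has at most $2q$ breakpoints, so
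$$M_r(t)=\sum_{i=1}^{2q}c_i\,\sigma(t-t_i)$$
for suitable $c_i,t_i$.

If $j=aq^r+j'$ with $0\le a<q$ and $0\le j'<q^r$, then $M_r(\eta^jt)=\eta^{j'}t$ for $t\in[\alpha,\beta]$. Hence $M=M_0\circ\cdots\circ M_{\ell-1}$ removes the base-$q$ digits of $j$ one at a time. The remaining claims hold because the displayed sum has no constant term and every $M_r$ vanishes on $(-\infty,0]$. ∎

**Proof of Lemma 5.3.** For small $\theta>0$, put
$$z(s)=\sum_{j=0}^{k-1}\theta^j\,s_{j+1}\,g(s_1\dots s_j).$$
If $s\ne t$ and $s\wedge t$ has length $j$, then $|z(s)-z(t)|=\theta^j(g(s\wedge t)+O(\theta))$. Choose $\theta<\min g/(4\max g)$ so small that every such error term has absolute value at most $\min\{\varepsilon,\frac12\min g\}$. Then $z$ is injective. Apply Lemma 5.2 with scale $\theta$ and the interval $[\frac12\min g,\,2\max g]$. ∎

**Proof of Lemma 5.4.** On the finite set, choose $C\ge\max|a|$, and then $K$ such that $K|c|\ge2C$ wherever $c\ne0$. Let $\Gamma(t)=\sigma(t+Kc)+\sigma(t-Kc)$. For $|t|\le2C$, this equals $2\sigma(t)$ if $c=0$, and $t+K|c|$ otherwise. Therefore
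$$\sigma(a)\mathbf 1[c=0]=\tfrac12\big(\Gamma(a)-\Gamma(a-C)-\Gamma(0)+\Gamma(-C)\big).$$
Subtracting this from $\sigma(a)$ gives the other function. ∎

## 6 Conclusion

We have determined the size of the ReLU network needed to replace the hyperbolic distance on latent trees. The separation of [11] persists against every learned ReLU distance of bounded size. Its strength depends sharply on the dimension: matching the hyperbolic plane costs $\Theta(\log L)$ parameters with two coordinates and $\Theta(\log\log L)$ with three.

These results concern expressivity in real arithmetic and do not address training. Our constructions require high precision, as hyperbolic embeddings do [5], and we do not claim that the heads are metrics away from the data. The orders in Table 1 concern distortion equal or arbitrarily close to 1. At a fixed distortion above 1, Theorem 4.1 still gives the optimal parameter count for $d\ge3$. For fixed $d\ge3$ and $\ell$, it also gives the optimal width up to a factor $O((\log\log L)^{1/\ell})$. We have not determined the cost of a fixed distortion in dimensions 1 and 2.
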